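# Active Learning with Precedence via Covering: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning with precedence constraints, one of $n$ hypotheses must be identified by adaptive tests, and a test becomes available only after its predecessors. Two reductions to covering are known. A bicriteria $(O(1),\alpha)$-approximation for Precedence Constrained Set Cover gives an $O(\alpha\log n)$-approximation for the worst-case cost. A $\beta$-approximation for Precedence Constrained Min-Sum Set Cover gives an $O(\beta\log n)$-approximation for the average-case cost.

We derive both from one lemma. Sort the nodes of a decision tree by decreasing number of hypotheses reaching them. The resulting list of tests separates a random pair of hypotheses in expected time at most the average depth of the tree. The proof also shows that either covering algorithm yields a single tree meeting both guarantees, and that the min-sum algorithm is needed only for full covers.

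**Keywords:** Active learning, Decision trees, Set cover, Precedence constraints, Approximation algorithms

## 1. Introduction

Let $\mathcal H$ be a set of $n\ge2$ *hypotheses*, one of which is an unknown *target*, and let $\mathcal T$ be a set of $m$ *tests*. A test is a partition of $\mathcal H$, and its *reply* is the part containing the target. It *separates* two hypotheses if they lie in different parts. We assume that every two hypotheses are separated by some test.

The tests carry a partial order $\preceq$. A sequence is *valid* if every entry is preceded by all its strict predecessors. A *decision tree* is an adaptive strategy that identifies every target by a valid sequence of tests. *Precedence Constrained Worst Case Active Learning* (PCWCAL) asks for a tree minimizing the largest number of tests over all targets. The *Average Case* version (PCACAL) minimizes the mean.

A covering instance consists of a universe $\mathcal U$, a partially ordered family of subsets with union $\mathcal U$, and a fraction $f\in(0,1]$. The family is indexed, so members may coincide as sets or be empty. A solution is a valid sequence of members that covers at least $f|\mathcal U|$ items.

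- *Precedence Constrained Set Cover* (PCSC) minimizes the length of the sequence, or equivalently the size of a precedence-closed subfamily.
- *Precedence Constrained Min-Sum Set Cover* (PCMSSC) minimizes the mean *coverage time*. The coverage time of an item is the position of the first set containing it, or the length of the sequence if there is none.

For $\gamma,\alpha\ge1$, a $(\gamma,\alpha)$-*approximation* is a polynomial-time algorithm returning a valid sequence that covers at least $f|\mathcal U|/\gamma$ items and costs at most $\alpha$ times the optimum. A $\beta$-approximation is a $(1,\beta)$-approximation.

### 1.1. Our contribution

We give a new proof of the main result of Anonymous (2026, Theorems 10 and 13), which consists of the following two statements.

**Theorem 1** *A $(\gamma,\alpha)$-approximation for PCSC yields an approximation for PCWCAL with ratio $O\big(\alpha\log n/\log\frac{2\gamma}{2\gamma-1}\big)$.*

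**Theorem 2** *A $\beta$-approximation for PCMSSC yields an $O(\beta\log n)$-approximation for PCACAL.*

Both are special cases of the statement we prove.

**Theorem 3** *Let $\mathcal A$ be a $(\gamma,\alpha)$-approximation either for PCSC with some fixed $f\le1/2$, or for PCMSSC with some fixed $f\le1$. Put $\delta=\min\{1/2,\,f/\gamma\}$. Then one can compute in polynomial time a decision tree that is within a factor $(4\alpha/\delta)\ln n$ of optimal for both PCWCAL and PCACAL.*

For Theorem 1 take $f=1/2$. The ratio is $8\gamma\alpha\ln n$, which has the required form because $\ln\frac{2\gamma}{2\gamma-1}\le\frac1{2\gamma-1}\le\frac1\gamma$. For Theorem 2 take $f=1$, where the convention for uncovered items plays no role. The ratio is $8\beta\ln n$. The value $f=1/4$, used in the original proofs, gives both theorems as well.

Every instance passed to $\mathcal A$ has at most $n$ items, exactly $m$ sets and the order $\preceq$ itself. Thus $\alpha$ and $\gamma$ may be nondecreasing functions of the instance size, evaluated at $(n,m)$, and the theorems hold within any class of partial orders.

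### 1.2. Techniques and earlier work

The original proof is built on a path in an optimal tree, called the sepcover. So is the treatment by Szyfelbein and Dereniowski (2026). Table 1 shows what replaces each step.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| A test covers $h$ if | the part of $h$ holds at most $3/4$ of the candidates | it separates $h$ from a partner |
| Lower bound | the sepcover, and one comparison lemma for each criterion | one sorting lemma |
| Total cost | monotonicity and superadditivity of the optimum, and two inductions | a sum over rounds against a fixed tree |

Table 1: The two proofs.

Two arguments for problems without precedence constraints are also close to ours.

Gupta, Nagarajan and Ravi (2017) shrink the candidate set in $O(\log n)$ rounds, each driven by a min-sum covering problem. We keep this round structure. They treat the average case, and their lower bound follows the majority replies down an optimal tree. This may leave a hypothesis uncovered, so they work with partial covers. Their learner also has to leave a round at the first minority reply.

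Szyfelbein (2026) covers pairs of hypotheses, and observes that a batch of tests costing a constant times the average depth serves both criteria. We use both ideas. His proof passes through a heavy path, an intermediate Separating Subfamily problem, lemmas on cutting cliques and an induction. Counting separated pairs is older; see Adler and Heeringa (2012) and Cicalese, Laber and Saettler (2014). The latter also obtain both guarantees at once.

The step we have not seen elsewhere is Lemma 5, which turns the whole tree into a full cover. After it, only Markov's inequality and a summation are needed. Cyclic shifts are a standard substitute for a random partner. The price is up to $n-1$ calls to $\mathcal A$ per round instead of one, and leading constants a little over twice those in the original proofs.

## 2. Preliminaries

Let $\mathtt{COST}(D,h)$ be the number of inner nodes on the path that the target $h$ follows in a decision tree $D$. The two objectives are
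$$\mathtt{COST}_W(D)=\max_{h\in\mathcal H}\mathtt{COST}(D,h),\qquad \mathtt{COST}_A(D)=\sum_{h\in\mathcal H}\mathtt{COST}(D,h).$$

For a sequence $\sigma$ in a covering instance, let $\mathrm{ct}(\sigma)$ be its mean coverage time. Let $u_i$ be the fraction of items not covered by its first $i-1$ sets. An item with coverage time $j$ is counted in exactly $u_1,\dots,u_j$, so
$$\mathrm{ct}(\sigma)=u_1+\dots+u_{|\sigma|}.\tag{1}$$

Let $\mathrm{half}(\sigma)$ be the shortest prefix of $\sigma$ that covers at least half of the items, or all of $\sigma$ if there is no such prefix. Every position $i$ of $\mathrm{half}(\sigma)$ has $u_i>1/2$, which gives the following form of Markov's inequality.

**Observation 1** $|\mathrm{half}(\sigma)|\le2\,\mathrm{ct}(\sigma)$.

## 3. Active Learning via Covering Problems

Fix an arbitrary decision tree $D^*$ for $\mathcal H$. It is used only in the analysis. For nonempty $X\subseteq\mathcal H$ put
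$$\mu(X)=\frac1{|X|}\sum_{h\in X}\mathtt{COST}(D^*,h).$$

**Definition 4 (Partner instance)** *Let $X\subseteq\mathcal H$ have $N\ge2$ elements, identified in any way with the integers modulo $N$, and let $s\in\{1,\dots,N-1\}$. The covering instance $I(X,s)$ has universe $X$ and one set for each test, ordered by $\preceq$. A test covers $h$ if it separates $h$ from its partner $h+s$.*

**Lemma 5** *For some $s$, the instance $I(X,s)$ has a valid sequence $\tau$ that covers all items and satisfies $\mathrm{ct}(\tau)\le\mu(X)$.*

**Proof** Let $n_v$ be the number of members of $X$ that reach the node $v$ of $D^*$. List the inner nodes with $n_v\ge1$ by nonincreasing $n_v$, breaking ties in favor of smaller depth. Let $\tau$ be the sequence of their tests, keeping only the first occurrence of each test. Every node is listed after its ancestors, so $\tau$ is valid. The paths of any two members of $X$ part at a listed node, so $\tau$ covers all items for every $s$.

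Choose $s$ uniformly at random. Fix a listed node $v$ and an item $h\in X$. Let $w$ be the first node on the path of $h$ that is not listed before $v$. Either $w$ is a leaf or it is listed no earlier than $v$, so $n_w\le n_v$. If the tests listed before $v$ do not cover $h$, then $h+s$ follows the path of $h$ as far as $w$. As $h+s$ is uniform on $X\setminus\{h\}$, this has probability at most
$$\frac{n_w-1}{N-1}\le\frac{n_v}{N}.$$
By (1), the expectation of $\mathrm{ct}(\tau)$ is at most $\sum_{v\text{ listed}}n_v/N$. This equals $\mu(X)$, since each $h\in X$ is counted once for every inner node on its path. Some $s$ does at least as well as the expectation. ■

The learner tries every shift and performs the shortest batch of tests that it finds.

> **Algorithm 1.** Start with the candidate set $X=\mathcal H$. While $|X|\ge2$, carry out the following *round*.
>
> 1. For $s=1,\dots,|X|-1$, let $\sigma_s$ be the output of $\mathcal A$ on $I(X,s)$.
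> 2. Perform the tests of the shortest of the sequences $\mathrm{half}(\sigma_s)$.
> 3. Remove from $X$ every hypothesis that disagrees with a reply.

If a test was performed in an earlier round, its reply is reused. Each batch is valid by itself, so the precedence constraints are respected.

**Lemma 6** *A round that starts from $X$ performs at most $2\alpha\mu(X)$ tests and removes at least $\delta|X|/2$ candidates.*

**Proof** Take $s$ and $\tau$ from Lemma 5. For PCSC with $f\le1/2$ the sequence $\mathrm{half}(\tau)$ is feasible, and for PCMSSC the sequence $\tau$ is feasible. Observation 1 gives, respectively,
$$|\mathrm{half}(\sigma_s)|\le|\sigma_s|\le\alpha\,|\mathrm{half}(\tau)|\le2\alpha\,\mathrm{ct}(\tau)$$
and
$$|\mathrm{half}(\sigma_s)|\le2\,\mathrm{ct}(\sigma_s)\le2\alpha\,\mathrm{ct}(\tau).$$
The batch performed is no longer than $\mathrm{half}(\sigma_s)$, and $\mathrm{ct}(\tau)\le\mu(X)$. This proves the first claim.

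Let $s'$ be the shift chosen in step 2. The batch covers at least $\delta|X|$ items of $I(X,s')$. If it covers $h$, then $h$ or $h+s'$ is removed. A removed hypothesis $g$ accounts for at most two items, $g$ and $g-s'$. This proves the second claim. ■

The target is never removed, so after $r$ rounds we have $1\le|X|\le ne^{-\delta r/2}$. Hence every target is identified within
$$R=(2/\delta)\ln n$$
rounds. Let $D$ be the resulting decision tree.

### 3.1. Worst Case

We have $\mu(X)\le\mathtt{COST}_W(D^*)$ for every $X$, so Lemma 6 gives
$$\mathtt{COST}_W(D)\le2\alpha R\cdot\mathtt{COST}_W(D^*).\tag{2}$$

### 3.2. Average Case

Fix $j$. The sets $X$ from which round $j$ can start correspond to different histories of replies. They are therefore disjoint, and each arises exactly when the target belongs to it. By Lemma 6, the cost of round $j$ summed over all targets is at most
$$\sum_X|X|\cdot2\alpha\mu(X)=2\alpha\sum_X\sum_{h\in X}\mathtt{COST}(D^*,h)\le2\alpha\,\mathtt{COST}_A(D^*).$$
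Summing over $j\le R$ gives
$$\mathtt{COST}_A(D)\le2\alpha R\cdot\mathtt{COST}_A(D^*).\tag{3}$$

**Proof of Theorem 3** The tree $D$ does not depend on $D^*$. We may thus take $D^*$ optimal for PCWCAL in (2) and optimal for PCACAL in (3). In both cases the ratio is $2\alpha R=(4\alpha/\delta)\ln n$.

Every round removes a candidate, so there are fewer than $n$ rounds. Each has at most $n$ possible starting sets, and each set needs fewer than $n$ calls to $\mathcal A$. Hence all of $D$ can be built in polynomial time. ■

## 4. General precedence constraints

Since Theorem 3 allows $f=1$, it applies directly to the following result, which was not used above.

**Theorem 7 (McClintock, Mestre and Wirth, 2017)** *PCMSSC with $f=1$, $m$ sets and an arbitrary partial order has a polynomial-time $O(\sqrt m)$-approximation.*

**Corollary 8** *For arbitrary precedence constraints, one can compute in polynomial time a single decision tree that is an $O(\sqrt m\log n)$-approximation for both PCWCAL and PCACAL.*

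This is the ratio listed for each problem in Table 1 of Anonymous (2026). The reduction there uses $f=1/4$, to which Theorem 7 does not apply. Szyfelbein and Dereniowski (2026) develop algorithms for $f<1$ for this purpose, and obtain $O(\sqrt m\log n)$ in the worst case and $O(\sqrt m\log^{3/2}n)$ in the average case. Corollary 8 needs no partial covering algorithm.

## 5. Conclusions and Future Work

Both reductions follow from one fact: a fixed valid order of tests can separate a random pair of hypotheses at least as quickly, on average, as any decision tree identifies a random hypothesis. Like the original theorems, our argument assumes a uniform prior. It would be interesting to find an equally short reduction to full covers for arbitrary priors, with a loss independent of the smallest probability.
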